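\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\CS}{CS}
\DeclareMathOperator{\SD}{SD}
\DeclareMathOperator{\TSD}{TSD}
\DeclareMathOperator{\MQ}{MQ}
\DeclareMathOperator{\DL}{DL}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\view}{view}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\MDNF}[3]{\mathcal{C}_{\operatorname{MDNF}}^{#1,#2,#3}}

\title{Stronger Metric-Independent Bounds for\\ Active Learning from Contrastive Examples}
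\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contrastive example supplements the answer to a membership query with a nearest instance of the opposite label. Its usefulness depends on the distance function. Mansouri et al.\ showed that no distance function brings the sample complexity below half the self-directed learning complexity. This paper strengthens their bound by means of a new parameter, in which a learner pays tolls for the orders in which it inspects instances. The new bound is never smaller than the old one. For every class $\cC$ over a finite domain $\cX$, it is attained up to a factor $O(\log|\cC|)$ once $O(\log|\cX|\log|\cC|)$ fixed metrics are available. It can be linear in $|\cX|$ when the self-directed complexity is $2$. Over $m$ Boolean variables, we find that the best distance function for 1-decision lists has sample complexity $2^{m/2\pm o(m)}$, and that monotone DNFs with $m^2$ terms require $2^{m-o(m)}$ queries under every distance function. The earlier bound is polynomial in both cases.
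\end{abstract}

\section{Introduction}\label{sec:intro}

An active learner can profit from being told, along with the label of an instance $x$, the nearest instance $x'$ whose label is different. If the learner knows the distance function $d$, it also obtains the labels of all instances that are closer to $x$ than $x'$ is. Mansouri, Simon, Singla, Chen and Zilles \cite{MSSCZ25} formalized this as the \emph{minimum distance model}. They were motivated by program synthesis, where one designer builds both the learner and the oracle. Such a designer may fit $d$ to the concept class, so it matters which lower bounds hold for every $d$.

Their answer is in terms of the self-directed learning complexity $\SD$ of Goldman and Sloan \cite{GS94}. For every class $\cC$ over a finite domain and every $d$, the sample complexity satisfies
\begin{equation}\label{eq:old}
\cS_{\CS^d_{\min}}(\cC)\ \ge\ \lceil \SD(\cC)/2\rceil
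\end{equation}
\cite[Theorem~12]{MSSCZ25}. They also show that two queries suffice, under a suitable metric, for finite classes of VC dimension~1. For decision lists and monotone DNFs they prove lower bounds far above (\ref{eq:old}), but only for the Hamming distance. This leaves open whether a better fixed distance function would close these gaps.

Subsequent studies treat half-spaces with perturbed contrastive examples \cite{AMCISZ26} and shuffle ideals \cite{MSZ26}. To our knowledge, (\ref{eq:old}) has remained the best general bound. When the set of available queries is given, query complexity is characterized up to a logarithmic factor by certificate sizes \cite{Heg95,HPRW96,BCG02}. These results apply to each $d$ separately, and do not address the optimization over $d$. The design of query families has been studied under a different constraint, namely bounded VC dimension \cite{KMT24}.

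The bound (\ref{eq:old}) does not use one restriction on the contrastive learner. A self-directed learner may reorder the domain after every mistake, whereas a distance function supplies only one order per instance. Our first contribution is a parameter $\TSD_\theta$ that charges for this restriction, and the bound
\[
\cS_{\CS^d_{\min}}(\cC)\ \ge\ \TSD_1(\cC)\ \ge\ \lceil\SD(\cC)/2\rceil\qquad\mbox{for all $\cC$ and $d$}
\]
(Theorem~\ref{thm:lower}). Our second contribution is a converse for every class: $O(\TSD_1(\cC)\log|\cC|)$ queries suffice if the learner may switch among $O(\log|\cX|\log|\cC|)$ fixed metrics (Theorem~\ref{thm:upper} and Corollary~\ref{cor:metrics}). Third, we estimate the new parameter for the classes in Table~\ref{tab:results}. It follows that no function of $\SD$ bounds the sample complexity under the best distance function. It also follows that the gaps for decision lists and monotone DNFs cannot in general be closed by any fixed distance function.

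\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & $\lceil\SD/2\rceil$ & $\TSD_1$ and $\min_d\cS_{\CS^d_{\min}}$\\\hline
(a) a class over $n$ instances (Theorem~\ref{thm:two}) & $1$ & $\Theta(n)$\\\hline
(b) 1-decision lists (Theorem~\ref{thm:dl}) & $O(m^2)$ & $2^{m/2\pm O(\sqrt{m\log m})}$\\\hline
(c) $m^2$-term monotone DNFs (Corollary~\ref{cor:mdnf}) & $O(m^2)$ & $2^{m-O(m\log\log m/\log m)}$\\\hline
\end{tabular}
\caption{The bound of \cite{MSSCZ25}, compared with the new bound and with the sample complexity under the best distance function. In (b) and (c), the domain is $\{0,1\}^m$.}
\label{tab:results}
\end{table}

\section{Models of Learning with Distances and Tolls}\label{sec:models}

Throughout, $\cX$ is a finite domain with $n\ge2$ instances, and $\cC$ is a class of $N\ge2$ concepts over $\cX$. Concepts are viewed both as sets and as $\{0,1\}$-valued functions. Learners are deterministic and must identify the target $C^*\in\cC$ exactly. We write $\cS[\MQ](\cC)$ for the membership query complexity, $\log$ for the binary logarithm, and $u_+$ for $\max\{u,0\}$.

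\paragraph{Minimum distance model.}
As in \cite{MSSCZ25}, a \emph{distance function}\/ is an arbitrary map $d:\cX\times\cX\to\mathbb{R}^{\ge0}$. On query $x$, the oracle returns $C^*(x)$ and an adversarially chosen element of
\[
\CS^d_{\min}(x,C^*)=\arg\min\{d(x,x')\mid x'\in\cX,\ C^*(x')\ne C^*(x)\}\,,
\]
or the symbol $\omega$ if this set is empty. The learner knows $d$. Its version space consists of the concepts under which all responses so far are admissible. The optimal worst-case number of queries for reducing the version space to $\{C^*\}$ is $\cS_{\CS^d_{\min}}(\cC)$. It will be useful to allow several distance functions.

\begin{definition}
A \emph{menu}\/ of size $K$ is a list of $K$ distance functions, fixed before learning begins. With each query, the learner names the function that the oracle must use. By $\cS_K(\cC)$ we denote the smallest sample complexity achievable with a menu of size $K$. In particular, $\cS_1(\cC)=\min_d\cS_{\CS^d_{\min}}(\cC)$.
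\end{definition}

\paragraph{Self-directed learning.}
A self-directed learner \cite{GS94} goes through all of $\cX$ in an adaptively chosen order. It predicts the label of each instance and is then told the true label. The optimal worst-case number of wrong predictions is $\SD(\cC)$.

\paragraph{Probing model.}
A \emph{sweep}\/ is an ordering $\sigma=(x_1,\ldots,x_n)$ of $\cX$, and $x_1$ is its \emph{anchor}. Let $\Sigma$ be the set of all sweeps, and $\Sigma_x$ the set of those with anchor $x$. For $f:\cX\to\{0,1\}$, let $\view(\sigma,f)=\{x_1,\ldots,x_i\}$, where $i$ is the least index with $f(x_i)\ne f(x_1)$, and $i=n$ if there is none. A \emph{probe}\/ is either a sweep or a membership query $x$, for which $\view(x,f)=\{x\}$. The response of $f$ to a probe $q$ is the restriction of $f$ to $\view(q,f)$. A \emph{probing learner}\/ chooses probes adaptively until only one concept is consistent with the responses.

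We say that $q$ \emph{separates}\/ $f$ from $g$ if their responses differ. This happens iff $f$ and $g$ disagree somewhere on $\view(q,f)$, and hence also iff they disagree somewhere on $\view(q,g)$.

\begin{remark}\label{rem:sweeps}
A distance function $d$ induces, for each $x$, a sweep $\sigma_x\in\Sigma_x$ that lists the other instances by increasing $d(x,\cdot)$, with ties broken in a fixed way. The oracle may always return the first instance of opposite label in $\sigma_x$, and then query $x$ reveals no more than probe $\sigma_x$. Without ties, the two are equivalent. Conversely, any choice of one sweep $\sigma_x\in\Sigma_x$ per instance is induced without ties, by letting $d(x,y)$ be the number of predecessors of $y$ in $\sigma_x$.
\end{remark}

So a distance function amounts to a budget of one sweep per anchor. Our parameter is the Lagrangian relaxation of this budget.

\begin{definition}\label{def:tsd}
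A \emph{toll}\/ is a function $w:\Sigma\to\mathbb{R}^{\ge0}$. Under $w$, a membership query costs $1$ and a sweep $\sigma$ costs $1+w(\sigma)$. Let $\cost(\cC,w)$ be the optimal worst-case total cost of a probing learner that knows $w$. The \emph{tolled self-directed complexity}\/ of $\cC$ with budget $\theta\ge0$ is
\[
\TSD_\theta(\cC)=\sup_W\Big(\E[\cost(\cC,W)]-\theta\sum_{x\in\cX}\max_{\sigma\in\Sigma_x}\E[W(\sigma)]\Big)\,,
\]
where $W$ ranges over random tolls with finite support.
\end{definition}

No distance function occurs in this definition, and a single random toll certifies a lower bound. A good toll makes the useful sweeps expensive, while charging little to any fixed sweep on average. The parameter is non-increasing in $\theta$. By taking $W=0$, and since membership queries are exempt from tolls,
\begin{equation}\label{eq:range}
1\ \le\ \cost(\cC,0)\ \le\ \TSD_\theta(\cC)\ \le\ \cS[\MQ](\cC)\,.
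\end{equation}

\section{Sample Complexity Under the Best Distance Functions}\label{sec:general}

This section proves the new lower bound and its converse. Both hold for all finite classes.

\subsection{A Stronger Metric-Independent Lower Bound}

Without tolls, probing is self-directed learning up to a factor of 2. The first inequality below is the argument behind (\ref{eq:old}). The second iterates a device from the proof of \cite[Theorem~14]{MSSCZ25}, which splits the instances into two groups according to their labels.

\begin{proposition}\label{prop:free}
$\lceil\SD(\cC)/2\rceil\le\cost(\cC,0)\le2\SD(\cC)$.
\end{proposition}

\emph{Proof.}
A self-directed learner simulates a sweep as follows. It guesses the label of the anchor, and then predicts the anchor's true label along the sweep until the other label turns up. Instances labeled earlier are looked up instead of predicted. Thus each probe costs at most two mistakes, and there are no mistakes once the target is identified.

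Conversely, let $L$ be an optimal self-directed learner. From its current state, run $L$ on the assumption that all its predictions are correct. This gives a list of the remaining instances with predicted labels. For each label $b$ that occurs, probe a sweep that begins with the instances predicted $b$, in list order. The response shows the first wrong prediction among these instances, or shows that there is none. If neither sweep finds a wrong prediction, the target is known. Otherwise the one that comes first in the list is the next mistake of $L$, and we advance $L$ past it. After $\SD(\cC)$ mistakes, all further predictions of $L$ are correct, so the target is known.
\hfill$\Box$

\begin{remark}\label{rem:sd}
(i) If $\SD(\cC)=1$, the proof uses at most two sweeps, with distinct anchors, so $\cS_1(\cC)\le2$.
(ii) Every class has $\cS_1(\cC)\le\lceil n/2\rceil$, since one can pair up the instances as mutual nearest neighbors and query one instance of each pair. As $\SD(2^\cX)=n$, no larger function of $\SD$ can replace the right side of (\ref{eq:old}).
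(iii) The next probe of an optimal probing learner can be taken to depend only on its version space, and the sweep $(x_1,\ldots,x_n)$ is induced by the metric $d(x_i,x_j)=|i-j|$. Hence $2\SD(\cC)$ queries suffice for every class if the metric may depend on the version space.
\end{remark}

Thus $\SD$ describes learning with an unlimited supply of metrics. For a limited supply we obtain the following strengthening of (\ref{eq:old}).

\begin{theorem}\label{thm:lower}
For every integer $K\ge1$, we have $\cS_K(\cC)\ge\TSD_K(\cC)\ge\lceil\SD(\cC)/2\rceil$. In particular, $\cS_{\CS^d_{\min}}(\cC)\ge\TSD_1(\cC)$ for every $d:\cX\times\cX\to\mathbb{R}^{\ge0}$.
\end{theorem}

\emph{Proof.}
Fix an optimal menu and learner, and let $\sigma_{x,j}$ be the sweep induced at $x$ by the $j$th distance function. By Remark~\ref{rem:sweeps}, a probing learner can simulate this learner with at most $\cS_K(\cC)$ probes of the form $\sigma_{x,j}$. It never has to repeat a probe. So every toll $w$ satisfies
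\[
\cost(\cC,w)\le\cS_K(\cC)+\sum_{x\in\cX}\sum_{j=1}^Kw(\sigma_{x,j})\,.
\]
Substitute a random toll $W$, take expectations, and bound each $\E[W(\sigma_{x,j})]$ by $\max_{\sigma\in\Sigma_x}\E[W(\sigma)]$. This gives the first inequality. The second follows from (\ref{eq:range}) and Proposition~\ref{prop:free}.
\hfill$\Box$

\subsection{A Converse}

If no random toll certifies a large lower bound, then good distance functions exist. Let
\[
\Lambda=\big\lceil16(\lfloor8\ln n\rfloor+3)\ln N\big\rceil=O(\log n\log N)\,.
\]

\begin{theorem}\label{thm:upper}
For every integer $K\ge1$, we have $\cS_K(\cC)\le\lceil16\TSD_{K/\Lambda}(\cC)\ln N\rceil$.
\end{theorem}

\emph{Proof.} \emph{(Sketch.)}
The minimax theorem yields a distribution over sweeps for each anchor. Linear programming duality then yields, for every labeling of $\cX$, a small random certificate whose use of sweeps is dominated by these distributions. A menu sampled from the distributions preserves such certificates, in fractional form, for enough labelings to approximate the majority vote of every version space. The full proof is in the appendix.
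\hfill$\Box$

Certifying a majority vote is the method of \cite{Heg95,HPRW96,BCG02}, and a fractional version for membership queries appears in \cite{AGM26}. We also use sampled majority votes, as in \cite{BCGKT96}, and randomized rounding \cite{RT87}.

For a single distance function, Theorems~\ref{thm:lower} and \ref{thm:upper} read
\[
\TSD_1(\cC)\ \le\ \min_d\cS_{\CS^d_{\min}}(\cC)\ \le\ \lceil16\TSD_{1/\Lambda}(\cC)\ln N\rceil\,.
\]
Alternatively, one can keep the budget and enlarge the menu. The distance functions can then be taken to be metrics; see the appendix.

\begin{corollary}\label{cor:metrics}
Let $t=\TSD_1(\cC)$. There is a menu of $2\Lambda$ metrics with which $\cC$ can be learned from at most $2\lceil16t\ln N\rceil=O(t^2\log n)$ queries.
\end{corollary}

Consequently, any lower bound that remains valid for menus of $2\Lambda$ metrics exceeds $\TSD_1$ by at most a factor $O(\log N)$.

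\section{Lower Bounds for Specific Classes}\label{sec:classes}

All our applications use one type of toll. A \emph{star}\/ in $\cC$ (cf.\ \cite{HY15}) is a pair $(F,Z)$ with $F\in\cC$ and $Z\subseteq\cX$, such that changing the label of $F$ on any single $y\in Z$ gives a concept in $\cC$. The \emph{gain}\/ of a probe $q$ on this star is $\gamma(q)=|Z\cap\view(q,F)|$.

\begin{lemma}\label{lem:star}
For every random star $(F,Z)$ in $\cC$ and every $\lambda\ge1$,
\[
\TSD_\theta(\cC)\ge\frac1\lambda\Big(\E|Z|-\theta\sum_{x\in\cX}\max_{\sigma\in\Sigma_x}\E\big[(\gamma(\sigma)-\lambda)_+\big]\Big)\,.
\]
\end{lemma}

\emph{Proof.}
Let $W(\sigma)=(\gamma(\sigma)-\lambda)_+/\lambda$. Then every probe $q$ costs at least $\gamma(q)/\lambda$. On target $F$, the views of the learner's probes must cover $Z$, since otherwise a neighbor of $F$ remains consistent. Hence $\cost(\cC,W)\ge|Z|/\lambda$.
\hfill$\Box$

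The task of covering a random set by few precomputed sets also underlies semigroup lower bounds for range searching \cite{Cha89}. In our stars, $F$ will be constant on $Z$. A view consists of a run of equal labels followed by at most one other instance, so we have:
\begin{itemize}
\item[$(*)$] If $\gamma(\sigma)\ge2$, then all instances of $\sigma$ up to its $\gamma(\sigma)$th element from $Z$ carry, under $F$, the same label as $Z$.
\end{itemize}

\subsection{Classes Learnable with Two Mistakes}

By Remark~\ref{rem:sd}, a class with $\SD=1$ needs at most two queries, and no class needs more than $\lceil n/2\rceil$. Up to a constant factor, the worst case occurs already for $\SD=2$.

\begin{theorem}\label{thm:two}
For all sufficiently large $n$, there is a class $\cC$ over $n$ instances with $\SD(\cC)=2$ and $\TSD_1(\cC)=\Omega(n)$. Hence $\cS_{\CS^d_{\min}}(\cC)=\Omega(n)$, uniformly over all $d$.
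\end{theorem}

\emph{Proof.} \emph{(Sketch.)}
Most instances serve as addresses. The first mistake reveals an address, and each address has two random stars, which one further mistake resolves. The stars are arranged so that no sweep is useful for stars of both kinds. An address can then serve as the anchor for one of its stars, but there are too few anchors for the others. The full proof is in the appendix.
\hfill$\Box$

The class constructed there has $\cS_3(\cC)\le4$. So the sample complexity itself can depend sharply on the size of the menu.

\subsection{Classes of Boolean Functions}

Let $\cX=\{0,1\}^m$. A 1-decision list $[(\ell_1,b_1),\ldots,(\ell_z,b_z),b_{z+1}]$ outputs the bit $b_i$ of the first satisfied literal $\ell_i$, and $b_{z+1}$ if no literal is satisfied. Let $\DL_m$ be the class of these functions, and $\DL^2_m$ the subclass in which the sequence $b_1,\ldots,b_{z+1}$ changes its value at most twice. It is known that $\SD(\DL_m)=O(m^2)$, and that $\DL^2_m$ needs $2^{m-2}-1$ queries under the Hamming distance \cite[Theorem~17 and Corollary~16]{MSSCZ25}. The best distance function halves this exponent.

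\begin{theorem}\label{thm:dl}
For $\cC\in\{\DL^2_m,\DL_m\}$,
\[
2^{m/2-O(\sqrt{m\log m})}\ \le\ \TSD_1(\cC)\ \le\ \min_d\cS_{\CS^d_{\min}}(\cC)\ \le\ 2^{m/2+O(\sqrt{m\log m})}\,.
\]
\end{theorem}

\emph{Proof.}
We prove the first inequality here, and the last one in the appendix. Let $Q$ be a uniformly random subcube of dimension $j=\lfloor m/2\rfloor$. Then $(\cX\setminus Q,Q)$ is a star in $\DL^2_m$. Indeed, $\cX\setminus Q$ is a clause. To add a point $y\in Q$, list the literals of this clause with bit 1, then the literals on the free variables that $y$ falsifies with bit 0, and end with the default bit 1.

Fix a sweep $\sigma$, and let $2^{r-1}<\ell\le2^r$ with $1\le r\le j$. If $\gamma(\sigma)\ge\ell$, then the first $\ell$ instances of $\sigma$ lie in $Q$, by $(*)$. These instances vary in at least $r$ coordinates. So $Q$ contains the anchor and has $r$ prescribed free coordinates, whence
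\[
\Pr[\gamma(\sigma)\ge\ell]\le2^{j-m}\prod_{i=0}^{r-1}\frac{j-i}{m-i}\le2^{j-m}\,2^{-r}e^{-r(r-1)/(2m)}\,.
\]
The last step uses $2(j-i)/(m-i)\le1-i/(m-i)\le e^{-i/m}$. With $a=\lceil\sqrt{2m\ln m}\,\rceil$ and $\lambda=2^a$, we get
\[
\E\big[(\gamma(\sigma)-\lambda)_+\big]=\sum_{\ell>\lambda}\Pr[\gamma(\sigma)\ge\ell]\le2^{j-m-1}\sum_{a<r\le j}e^{-a^2/(2m)}\le2^{j-m-1}\,.
\]
There are $2^m$ anchors, so Lemma~\ref{lem:star} gives $\TSD_1(\cC)\ge(2^j-2^{j-1})/\lambda=2^{j-1-a}$.
\hfill$\Box$

Next, let $\MDNF{m}{s}{z}$ be the class of monotone DNFs with at most $s$ terms of at most $z$ variables each. Its self-directed complexity is at most $s$ \cite{GS94}. Mansouri et al.\ match this value with a distance function that depends on the version space, and remark that they know of no natural fixed function that closes the gap. We show that, in general, no fixed function comes close. The hard formulas generalize those in the membership query bounds of \cite{Ang88,AC06,ABM14}. The additional step is to show that, after a random permutation of the variables, a fixed sweep is very unlikely to have a large gain.

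\begin{theorem}\label{thm:mdnf}
Let $m$ be sufficiently large, let $1\le h<k\le\sqrt m$ be integers, and let $b=\lfloor m/k\rfloor$. If $s>b\binom{k}{h+1}$, $z\ge m-b(k-h)$ and $\theta\le2^m$, then
\[
\TSD_\theta(\MDNF{m}{s}{z})\ \ge\ \binom kh^{b}\,2^{-\lceil9m/\log m\rceil-1}\,.
\]
\end{theorem}

\emph{Proof.}
Partition the first $bk$ coordinates uniformly at random into $b$ numbered blocks of size $k$. Let $F$ be 1 iff some block contains at least $h+1$ ones. This is a monotone DNF with $b\binom k{h+1}$ terms of size $h+1\le hb\le z$. Let $U$ be the set of vectors with exactly $hb$ ones among the first $bk$ coordinates and ones in all other coordinates. Let $Z=U\cap F^{-1}(0)$. Then $Z$ consists of the vectors in $U$ with exactly $h$ ones per block, and $|Z|=\binom kh^b$. For $y\in Z$, every vector strictly above $y$ satisfies $F$. Adding the term formed by the $m-b(k-h)$ ones of $y$ therefore changes $F$ only on $y$. So $(F,Z)$ is a star.

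Put $r=\lceil9m/\log m\rceil$ and $\lambda=2^r$. We may assume $|Z|>\lambda$, since otherwise the claim follows from (\ref{eq:range}). Fix a sweep $\sigma$, and let $A$ be the set of its first $2^r$ elements from $U$. This set does not depend on the partition. By $(*)$, $\gamma(\sigma)>\lambda$ implies $A\subseteq Z$.

An affine subspace of $\mathbb{R}^m$ of dimension $i$ projects injectively onto some $i$ coordinates, so it contains at most $2^i$ Boolean vectors. Hence there are $r$ linearly independent differences of elements of $A$. Let $M$ be the matrix with these rows, and choose a set $J$ of $r$ columns on which $M$ is invertible. All of them are among the first $bk$, as the other columns are zero.

If $A\subseteq Z$, then the indicator vector $v$ of each block satisfies $Mv=0$. The entries of $v$ on $J$ are then determined by its entries outside $J$. Now condition on the blocks of all coordinates outside $J$. At most one assignment of $J$ to the blocks results in $A\subseteq Z$. If block $i$ has $r_i\le k$ vacancies, the number of equally likely assignments is $r!/\prod_ir_i!\ge r!/k^r\ge(r/(ek))^r$. For large $m$ we have $r/(ek)\ge m^{1/3}$, and so
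\[
\Pr[\gamma(\sigma)>\lambda]\le m^{-r/3}\le2^{-3m}\,.
\]
The subtracted term in Lemma~\ref{lem:star} is thus at most $\theta\,2^m\,2^{-3m}|Z|\le|Z|/2$. The lemma yields the bound $|Z|/2^{r+1}$.
\hfill$\Box$

\begin{corollary}\label{cor:mdnf}
Under every distance function, and even under every menu of size $2^m$, the sample complexity of $\MDNF{m}{s}{z}$ is at least
\begin{enumerate}
\item $2^{m/2-O(m/\log m)}$ for $s=\lfloor m/2\rfloor+1$ and $z=\lceil m/2\rceil$;
\item $2^{m-O(m\log\log m/\log m)}$ for $s=m^2$ and $z=m$.
\end{enumerate}
\end{corollary}

\emph{Proof.}
Apply Theorems~\ref{thm:lower} and \ref{thm:mdnf}. For statement 1, take $k=2$ and $h=1$. For statement 2, take $h=\lfloor(\log m)/2\rfloor$ and $k=2h$. Then $b\binom k{h+1}<m2^k\le m^2$ and $\binom kh^b\ge2^{m-k}(k+1)^{-m/k}$.
\hfill$\Box$

No learner needs more than $2^m$ rounds. So the corollary also covers every sequence of distance functions that is prescribed in advance, one per round, as in \cite[Theorem~20]{MSSCZ25}.

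Some condition on $s$ and $z$ is necessary in these results. If $m$ is large compared to $s^2z\log m$, there are enough anchors to close the gap up to a constant factor; see the appendix.

\begin{proposition}\label{prop:small}
If $2^{\lfloor m/(s+1)\rfloor}>(m+1)^{z(s-1)}$, then $\cS_1(\MDNF{m}{s}{z})\le2s+1$.
\end{proposition}

\section{Conclusions}

Self-directed learning captures contrastive learning, up to a factor of 2, when metrics can be changed freely. For a fixed distance function, the scarcity of orders is a second obstacle. The tolled self-directed complexity accounts for both. It yields exponential metric-independent bounds for decision lists and monotone DNFs, with the optimal exponent for the classes in Table~\ref{tab:results}.

Our converse loses a factor $O(\log N)$ in the number of queries and a factor $\Lambda$ in the budget. We have not shown that $\cS_1$ is always close to $\TSD_1$ itself, and we do not know how far either loss can be reduced. Also, the distance function that attains the upper bound in Theorem~\ref{thm:dl} need not be symmetric. The model allows this, but the optimal exponent for a single symmetric distance function remains open.

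\appendix
\section{Appendix}

Here we give the remaining proofs, in the order of the statements. We use standard Chernoff bounds for a sum $S$ of independent $[0,1]$-valued variables. If $\E S\le\mu$, then $\Pr[S\ge2\mu]\le e^{-\mu/3}$. If $\E S\ge\mu$, then $\Pr[S\le\mu/2]\le e^{-\mu/8}$. We also use Hoeffding's inequality, $\Pr[S\ge\E S+u]\le e^{-2u^2/r}$ for $r$ summands and $u\ge0$.

\bigskip
\emph{Proof.} \emph{(of Theorem~\ref{thm:upper}.)}
Let $\theta=K/\Lambda$ and $t=\TSD_\theta(\cC)$. By (\ref{eq:range}), $1\le t<\infty$.

\emph{Step 1: distributions over sweeps.}
Let $P$ be the polytope of all $p:\Sigma\to\mathbb{R}^{\ge0}$ whose restriction to each $\Sigma_x$ is a probability distribution. Write $\langle p,w\rangle=\sum_\sigma p(\sigma)w(\sigma)$. We claim that some $p\in P$ satisfies
\begin{equation}\label{eq:p}
\cost(\cC,w)\le t+\theta\langle p,w\rangle\qquad\mbox{for all tolls }w\,.
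\end{equation}
Let $\mu$ range over the distributions on a given finite set of tolls. The function $\E_{W\sim\mu}[\cost(\cC,W)-\theta\langle p,W\rangle]$ is affine in $\mu$ and in $p$. Its minimum over $p\in P$ is the expression in Definition~\ref{def:tsd}, which is at most $t$. By the minimax theorem, a single $p\in P$ satisfies the inequality in (\ref{eq:p}) for all tolls in the finite set. Each toll imposes a closed condition on $p$, and $P$ is compact. The claim follows.

\emph{Step 2: fractional certificates.}
Let $f:\cX\to\{0,1\}$ be arbitrary. Call a set $T$ of probes a \emph{certificate}\/ for $f$ if all concepts in $\cC$, with at most one exception, are separated from $f$ by some probe in $T$. Let $w(T)$ be the total toll of the sweeps in $T$.

Feed the responses of $f$ to a probing learner that is optimal for $w$, and stop as soon as at most one concept is consistent. The probes made form a certificate $T$. Before the last probe some concept was still consistent, and on that target the learner makes all these probes. Hence $|T|+w(T)\le\cost(\cC,w)$. With (\ref{eq:p}), this gives
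\[
\sup_{w\ge0}\ \min_T\big(|T|+w(T)-\theta\langle p,w\rangle\big)\le t\,.
\]
The left side is the dual of the following linear program: among all distributions over certificates for $f$ with $\Pr[\sigma\in T]\le\theta p(\sigma)$ for every $\sigma\in\Sigma$, minimize $\E|T|$. The dual is feasible and bounded, so this program has a solution with $\E|T|\le t$. For each probe $q$, put $a_f(q)=\Pr[q\in T]$ under this solution. Then
\[
\sum_qa_f(q)\le t\qquad\mbox{and}\qquad a_f(\sigma)\le\theta p(\sigma)\mbox{ for all }\sigma\in\Sigma\,.
\]
The events ``no probe in $T$ separates $C$ from $f$'', for $C\in\cC$, are pairwise disjoint. So at most one of them has probability above $1/2$. Call $C$ \emph{ordinary}\/ for $f$ if its event has probability at most $1/2$. For an ordinary $C$, the values $a_f(q)$ of the probes that separate $C$ from $f$ sum to at least $1/2$.

\emph{Step 3: few labelings suffice.}
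Let $r=\lfloor8\ln n\rfloor+1$. Let $\cF$ be the set of pointwise majority votes of $r$-tuples of concepts, with ties resolved to 0. Then $|\cF|\le N^r$. We claim that every non-empty $V\subseteq\cC$ has some $f\in\cF$ with
\begin{equation}\label{eq:maj}
|\{C\in V\mid C(x)=f(x)\}|\ge|V|/4\qquad\mbox{for all }x\in\cX\,.
\end{equation}
To see this, draw $r$ concepts from $V$ uniformly and independently. A label that less than a quarter of $V$ assigns to $x$ receives at least half of the votes with probability at most $e^{-r/8}<1/n$. A union bound over $x$ proves the claim.

\emph{Step 4: the menu.}
For each $x\in\cX$ and $j\in\{1,\ldots,K\}$, independently draw $\sigma_{x,j}\in\Sigma_x$ according to $p$. By Remark~\ref{rem:sweeps}, this defines a menu of size $K$ without ties. With this menu, one query implements any drawn sweep or any membership query. Call these probes \emph{available}.

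For $f\in\cF$, give each membership query $x$ the $f$-weight $a_f(x)$, and give each draw $\sigma_{x,j}$ the $f$-weight
\[
\frac{a_f(\sigma_{x,j})}{K\,p(\sigma_{x,j})}\ \le\ \frac\theta K\ =\ \frac1\Lambda\,.
\]
The expected $f$-weight placed on any probe $q$ is $a_f(q)$. Hence the total $f$-weight $A_f$ has mean at most $t$. For an ordinary $C$, the $f$-weight $B_{f,C}$ of the available probes that separate $C$ from $f$ has mean at least $1/2$. Both $\Lambda A_f$ and $\Lambda B_{f,C}$ are sums of independent $[0,1]$-valued variables, once the constant contribution of the membership queries is split into pieces of size at most 1. Thus
\[
\Pr[A_f\ge2t]\le e^{-\Lambda/3}\qquad\mbox{and}\qquad\Pr[B_{f,C}\le1/4]\le e^{-\Lambda/16}\,.
\]
Since $\Lambda\ge16(r+2)\ln N$, all these events together have probability at most $N^r(N+1)N^{-r-2}<1$. Fix a menu for which none of them occurs.

\emph{Step 5: the learner.}
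Let $V$ be the set of concepts consistent with the probes so far, with $|V|\ge2$. Choose $f\in\cF$ satisfying (\ref{eq:maj}). At least $|V|-1\ge|V|/2$ concepts in $V$ are ordinary for $f$, and their values $B_{f,C}$ sum to at least $|V|/8$. As $A_f\le2t$, some available probe $q$ separates at least $|V|/(16t)$ concepts in $V$ from $f$. The learner makes this probe.

If the target responds as $f$ does, all these concepts are eliminated. Otherwise the response exhibits an instance on which the target differs from $f$, and by (\ref{eq:maj}) at least $|V|/4$ concepts are eliminated. In both cases, at most $(1-1/(16t))|V|$ concepts remain. So $\lceil16t\ln N\rceil$ queries identify the target.
\hfill$\Box$

\bigskip
\emph{Proof.} \emph{(of Corollary~\ref{cor:metrics}.)}
Take the menu constructed above for $K=\Lambda$. We replace each of its functions $d$ by two metrics. Enumerate $\cX$ as $x_1,\ldots,x_n$, and let $\pi_i(j)\in\{1,\ldots,n\}$ be the position of $x_j$ in the sweep induced by $d$ at $x_i$. Put $d'(x_i,x_i)=0$ and
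\[
d'(x_i,x_j)=d'(x_j,x_i)=1+\frac{in+\pi_i(j)}{n^2+n}\qquad\mbox{for }i>j\,.
\]
All non-zero values lie in $(1,2]$, so $d'$ is a metric. Seen from $x_i$, the instances of smaller index come first, in the order given by $d$. Define $d''$ in the same way from the reversed enumeration, so that the instances of larger index come first. Now query $x_i$ under both $d'$ and $d''$. Unless both answers are $\omega$, the returned instance that is closer under $d$ is the answer under $d$. This doubles the number of queries.

Finally, a target is determined by the set of rounds in which an optimal self-directed learner errs. Hence $N\le(n+1)^{\SD(\cC)}\le(n+1)^{2t}$, which gives $t\ln N=O(t^2\log n)$.
\hfill$\Box$

\bigskip
For Theorem~\ref{thm:two}, we first construct a set system in which no ordering has long prefixes inside many sets. Write $[k]=\{1,\ldots,k\}$.

\begin{lemma}\label{lem:sets}
For sufficiently large $k$ and all $m\le5001k$, there are sets $R_1,\ldots,R_m\subseteq[k]$, each of size at least $k/3$, with the following property. For every ordering of $[k]$, if $\ell_i$ is the length of its longest prefix contained in $R_i$, then $\sum_{i=1}^m(\ell_i-32)_+\le11k$.
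\end{lemma}

\emph{Proof.}
Choose the sets uniformly and independently. With probability $1-o(1)$, they all have size at least $k/3$. For $\ell\in[k]$, put
\[
u_\ell=em2^{-\ell/2}+2\log(ek/\ell)+4\qquad\mbox{and}\qquad h=\lceil u_\ell\rceil\,.
\]
The probability that some $\ell$-element set lies in $h$ of the sets $R_i$ is at most
\[
\binom k\ell\binom mh2^{-\ell h}\le\Big(\frac{ek}\ell\Big)^\ell\Big(\frac{em}h\Big)^h2^{-\ell h}\le\Big(\frac{ek}\ell\Big)^\ell2^{-\ell h/2}\le4^{-\ell}\,.
\]
These probabilities sum to at most $1/3$. So we can fix sets of size at least $k/3$ such that, for all $\ell$, every $\ell$-element set lies in at most $u_\ell$ of them. For any ordering, using $k!\ge(k/e)^k$,
\begin{align*}
\sum_i(\ell_i-32)_+&=\sum_{\ell=33}^k|\{i\mid\ell_i\ge\ell\}|\le\sum_{\ell=33}^ku_\ell\\
&\le7m2^{-16}+2\log\frac{(ek)^k}{k!}+4k\le k+4k\log e+4k\le11k\,.
\end{align*}
\hfill$\Box$

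\emph{Proof.} \emph{(of Theorem~\ref{thm:two}.)}
Let $k=\lfloor n/5002\rfloor$ and $m=n-2k$. For large $n$, we have $5000k\le m\le5001k$. The domain consists of \emph{addresses}\/ $a_1,\ldots,a_m$ and two disjoint copies $Y,Y'$ of $[k]$. Let $P_i\subseteq Y$ and $P'_i\subseteq Y'$ be the copies of the set $R_i$ from Lemma~\ref{lem:sets}. Put
\[
F_i=\{a_i\}\cup P_i\qquad\mbox{and}\qquad G_i=\{a_i\}\cup Y\cup(Y'\setminus P'_i)\,.
\]
For each $i$, the class $\cC$ contains $F_i$, $G_i$, the sets $F_i\setminus\{y\}$ with $y\in P_i$, and the sets $G_i\cup\{y\}$ with $y\in P'_i$.

A self-directed learner predicts 0 on all addresses, and its single mistake there reveals $i$. It then predicts 1 on $P_i$ and 0 on $P'_i$. A mistake on $y\in P_i$ identifies $F_i\setminus\{y\}$, and a mistake on $y\in P'_i$ identifies $G_i\cup\{y\}$. Without such a mistake, only $F_i$ and $G_i$ remain, and at most one more mistake occurs. So $\SD(\cC)\le2$.

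We apply Lemma~\ref{lem:star} with $\lambda=32$. Choose $i$ uniformly. Take the star $(F_i,P_i)$ with probability $33/34$, and the star $(G_i,P'_i)$ otherwise. With $\rho=\sum_i|R_i|\ge mk/3$, we have $\E|Z|=\rho/m$. Fix a sweep $\sigma$, let $\gamma_i$ and $\gamma'_i$ be its gains on these two stars, and put
\[
\eta=\sum_i(\gamma_i-32)_+\,,\qquad\eta'=\sum_i(\gamma'_i-32)_+\,,\qquad\mbox{so that}\quad\E\big[(\gamma(\sigma)-32)_+\big]=\frac{33\eta+\eta'}{34m}\,.
\]
Property $(*)$ has the following consequences.
\begin{itemize}
\item If $\gamma_i\ge2$, then $\sigma$ stays inside $\{a_i\}\cup P_i$ until it has listed $\gamma_i$ elements of $P_i$. So its first $\gamma_i$ elements from $Y$ lie in $P_i$, its first non-address lies in $Y$, and its anchor is $a_i$ or lies in $Y$.
\item If $\gamma'_i\ge2$, then $\sigma$ lists only addresses and elements of $P'_i$ until it has listed $\gamma'_i$ of the latter. So its first $\gamma'_i$ elements from $Y'$ lie in $P'_i$, and its first non-address lies in $Y'$.
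\end{itemize}
Hence at most one of $\eta,\eta'$ is non-zero, and both are at most $11k$ by Lemma~\ref{lem:sets}. If the anchor is $a_i$, then also $\eta\le|R_i|$, and so $33\eta+\eta'\le\max\{33|R_i|,11k\}=33|R_i|$. For each of the $2k$ other anchors, $33\eta+\eta'\le363k$. Therefore
\[
\TSD_1(\cC)\ \ge\ \frac{34\rho-33\rho-726k^2}{32\cdot34m}\ \ge\ \frac{mk/3-mk/6}{1088m}\ =\ \frac k{6528}\ =\ \Omega(n)\,.
\]
The bound for all $d$ follows from Theorem~\ref{thm:lower}. For large $n$, Remark~\ref{rem:sd}(i) then rules out $\SD(\cC)=1$.
\hfill$\Box$

To see that $\cS_3(\cC)\le4$ for this class, let the first distance function list the addresses first at anchor $a_1$, which reveals $i$. Let the second list $P_i$ directly after anchor $a_i$. Let the third list $P'_i$ directly after anchor $a_{i+1}$, with indices modulo $m$. After these three queries, at most two concepts remain.

\bigskip
\emph{Proof.} \emph{(of Theorem~\ref{thm:dl}, upper bound.)}
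It suffices to treat $\DL_m$ with $m\ge4$. For each $x\in\{0,1\}^m$, independently choose a uniformly random ordering of the coordinates. Let $B_r(x)$ be the subcube through $x$ whose free coordinates are the first $r$ in this ordering. Choose $\sigma_x$ so that $\{x\}=B_0(x)\subset B_1(x)\subset\ldots\subset B_m(x)$ are all prefixes of it, and let $d$ induce these sweeps. Query $x$ then shows, for each $r$, whether the target is constant on $B_r(x)$, and with which label.

Let $\delta=\sqrt{2m\ln m}$ and $M=18m\,2^{m/2+\delta}$. We claim that, with positive probability, every subcube $Q$ is a union of at most $M$ sets of the form $B_r(x)$.

Let $Q$ have dimension $j$. If $j\le m/2+\delta$, use singletons. Otherwise let $r=2j-m$, so that $0<r\le j$, and put
\[
\kappa=2^r\frac{\binom jr}{\binom mr}=2^r\frac{\binom{2(m-j)}{m-j}}{\binom mj}\ \ge\ \frac{2^m}{(m+1)\binom mj}\ \ge\ \frac{e^{2\delta^2/m}}{m+1}=\frac{m^4}{m+1}\ \ge\ 9m\,.
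\]
Here we used $\binom{2u}u\ge4^u/(2u+1)$ and Hoeffding's inequality. Mark each $x\in Q$ independently with probability $\beta=9m/\kappa$. Call $x$ \emph{useful}\/ if it is marked and $B_r(x)\subseteq Q$.

Fix $y\in Q$. For each of the $\binom jr$ sets of $r$ free coordinates of $Q$, exactly $2^r$ points agree with $y$ outside this set. So the events ``$x$ is useful and $y\in B_r(x)$'', which are independent over $x\in Q$, have probabilities summing to $\beta\kappa=9m$. Hence $y$ is left uncovered with probability at most $e^{-9m}$.

The number of useful points has mean $2^j\beta\kappa2^{-r}=9m\,2^{m-j}$, which lies between $9m$ and $M/2$. It exceeds $M$ with probability at most $e^{-3m}$. There are $3^m$ subcubes, and $3^m(2^me^{-9m}+e^{-3m})<1$. This proves the claim.

Fix $d$ as in the claim. Then $M$ queries decide whether the target is constant on a given subcube, and if so, find its label there. The learner maintains a subcube $Q$, initially $\{0,1\}^m$, outside of which it knows the target. The restriction of the target to $Q$ is a decision list in the free variables. Thus, if $Q$ has positive dimension, the target is constant on one of the at most $2m$ facets of $Q$. The learner finds such a facet by testing them all, and replaces $Q$ by the opposite facet. After $m$ steps, one more query settles the last point. In total, it makes at most $2m^2M+1=2^{m/2+O(\sqrt{m\log m})}$ queries.
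\hfill$\Box$

\bigskip
\emph{Proof.} \emph{(of Proposition~\ref{prop:small}.)}
Form $s+1$ disjoint groups of $\lfloor m/(s+1)\rfloor$ variables. There are at most $(m+1)^{z(s-1)}$ sets $H$ of at most $s-1$ non-empty terms of size at most $z$. We identify $H$ with the disjunction of its terms. By assumption, each group has enough non-zero vectors supported in it to reserve a separate anchor for every $H$. The sweep of such an anchor continues with the (other) zeros of $H$, in order of increasing Hamming weight.

The learner first queries the indicator vectors of the $s+1$ groups. If all are positive, then the target contains the empty term, since a non-empty term lies in at most one group. The target is then the constant 1. Otherwise the learner fixes a group with a negative indicator vector. By monotonicity, all anchors in this group are negative.

Starting from $H=\emptyset$, the learner queries the anchor of $H$ in this group. It maintains that all terms in $H$ correspond to minimal positive vectors of the target. If the response is not a zero of $H$, then no zero of $H$ is positive, and the target equals $H$. If the response $y$ is a zero of $H$, then all vectors strictly below $y$ are zeros of $H$ of smaller weight, and hence negative. So $y$ is a new minimal positive vector, and its term is added to $H$. The target has at most $s$ minimal positive vectors, each of weight at most $z$. Thus $s$ queries of this kind identify it.
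\hfill$\Box$

\end{document}
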